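\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\FA}{\mathbf{A}}
\newcommand{\Fx}{\mathbf{x}}
\newcommand{\Fu}{\mathbf{u}}
\newcommand{\Fz}{\mathbf{z}}
\newcommand{\Fs}{\mathbf{s}}
\newcommand{\Ff}{\mathbf{f}}
\newcommand{\Fg}{\mathbf{g}}
\newcommand{\Fh}{\mathbf{h}}
\newcommand{\Fm}{\mathbf{m}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ha}{\hat\alpha}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{strategy}{Strategy}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the $\varepsilon$-Nash Property for\\ Finite-Rank Linear Quadratic Graphon Field Games}
\author{Claude}
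\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear quadratic graphon field game (LQ-GFG), $N$ agents interact through a weighted graph that approximates a graphon. Gao, Foguen Tchuendom and Caines constructed $\varepsilon$-Nash equilibria for these games when the graphon has finite rank, its Riccati equations are solvable, and the graphs have bounded weights and no loops. Under the same assumptions we derive the $\varepsilon$-Nash property from one integration by parts and Gr\"onwall's inequality. One argument covers independent Gaussian initial conditions and deterministic ones of bounded mean square. It gives $\varepsilon=O(E_N^2+1/N)$, where $E_N$ is their graphon approximation error. For random initial conditions this improves their rate $O(E_N+1/\sqrt N)$. For deterministic ones we improve their rate $O(E_N)$ to $O(E_N^2)$ if, as in their proof, a deviation leaves the other agents' states unchanged. If those states are allowed to respond, an example shows that the rate $O(E_N)$ can fail.
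\end{abstract}

\section{Introduction}

Nash equilibria of dynamic games on large networks are hard to compute. Mean Field Game theory \cite{HMC06,HCM07,LL07} replaces the finite game by a limit problem when the couplings are uniform, and Graphon Mean Field Game theory \cite{CH21} does so for dense non-uniform networks by means of graph limits \cite{Lovasz}. In both theories the limit problem is justified by an $\varepsilon$-Nash theorem, which bounds what one agent in the finite game can gain by abandoning the limit strategy.

Gao, Foguen Tchuendom and Caines \cite{GFC} introduced LQ-GFGs, which have one agent at each node. They solved the limit problem for finite-rank graphons and gave $\varepsilon$-Nash theorems for deterministic and for random initial conditions \cite[Theorems 1--3]{GFC}. Their two $\varepsilon$-Nash proofs follow the classical comparison scheme. Each splits the gain from a deviation into five terms and solves an auxiliary tracking problem. The random case also needs an expansion of a second moment matrix and four lemmas on matrix exponentials.

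Later work has treated graphon models with noise. Aurell, Carmona and Lauri\`ere \cite{ACL} obtain approximate equilibria on sampled graphs from a propagation of chaos result. Xu, Gou, Huang and Gao \cite{XGHG} include common noise, and Chen and Huang \cite{ChenHuang} consider exponential costs. For uniform couplings, Huang and Yang \cite{HY} improved the usual rate $1/\sqrt N$ to $1/N$, and Liu \cite{Liu} proved a bound that is quadratic in the mean field error for agents of different types. These last two results are the closest in form to ours. Both come from the Riccati equation of the deviating agent's exact best response, whose dimension grows with $N$.

In this work we solve no control problem in the finite game. The prescribed control satisfies the adjoint equation up to the error in the field, and this gives an exact formula for the gain from any deviation $v$ (Lemma~\ref{lem:id}). The formula consists of a small linear term in $v$ and a negative quadratic term. Maximizing over the norm of $v$ finishes the proof. The argument applies to each realization of the initial states, so the deterministic and random cases need only one proof.

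Under the assumptions of \cite{GFC}, and with two misprints corrected (Remark~\ref{rem:misprint}), we obtain Theorems 1 and 3 of that paper in full, the latter with a better rate. We also obtain the $\varepsilon$-Nash conclusion of its Theorem 2 in full. The rate in that theorem needs a qualification, because its proof takes the field of an agent to be unaffected by that agent's deviation. Under this convention we prove the rate in a stronger form. Without the convention the rate still holds when the dynamics are uncoupled, or when the graphon has a nonzero diagonal (Proposition~\ref{prop:diag}), but it is false in general (Proposition~\ref{prop:ex}). Theorem~\ref{thm:det} supplies the missing term.

The ingredients have known origins. Pairing the adjoint with a state variation is the classical sufficiency argument for the maximum principle \cite{Mangasarian}; it is applied to the limit problem in \cite[Proposition 3.1]{XGHG}. The final maximization is the standard bound on the suboptimality of a strongly convex function by its squared gradient \cite{Polyak}. The Riccati decoupling in Section~\ref{sec:limit} (see also \cite{BSYY}) and the differential equation for the field error are taken from \cite{GFC} and derived again here. Our contribution is to apply the adjoint pairing directly along the trajectory of the finite game.

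\subsection*{Notation}
The inner product and norm of $L^2[0,1]$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$. Those of $\CU\triangleq L^2([0,T];\BR)$ are $\langle\cdot,\cdot\rangle_T$ and $\|\cdot\|_T$. We write $\one_P$ for the indicator of $P$ and $e_1,\dots,e_N$ for the standard basis of $\BR^N$. The letter $C$ denotes positive constants that depend only on the data $\alpha,\beta,\eta,r,T,c,\FA$ introduced below. In particular they do not depend on $N$, the agent, or the initial conditions. We use Gr\"onwall's inequality in the following form: if $\dot X_t=B_tX_t+F_t$ in a Banach space and $\|B_t\|\le K$, then
\begin{equation}\label{eq:gronwall}
\sup_{t\in[0,T]}\|X_t\|\le e^{KT}\Big(\|X_0\|+\int_0^T\|F_t\|\,dt\Big).
\end{equation}

\section{Graphons and Cell Averages}

A graphon is here a symmetric measurable function $\FA:[0,1]^2\to[-c,c]$. It acts on $L^2[0,1]$ as the self-adjoint operator $[\FA\Fg](\gamma)=\int_0^1\FA(\gamma,\vartheta)\Fg(\vartheta)\,d\vartheta$.

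Divide $[0,1]$ into consecutive cells $P_1,\dots,P_N$ of length $1/N$. For each $N$, let $A_N=[a_{ij}]$ be a symmetric $N\times N$ matrix, and let $\FA^N$ be the step function equal to $a_{ij}$ on $P_i\times P_j$. Put
\[
M\triangleq\frac1NA_N,\qquad E_N\triangleq\max_{1\le i\le N}N\big\|(\FA-\FA^N)\one_{P_i}\big\|_2 .
\]
For $\Fg\in L^2[0,1]$, let $\bar\Fg\in\BR^N$ be the vector of cell averages $\bar\Fg^i\triangleq N\langle\one_{P_i},\Fg\rangle$. The function $\FA^N\Fg$ equals $(M\bar\Fg)^i$ on $P_i$. Hence symmetry and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:commute}
\big|(M\bar\Fg-\overline{\FA\Fg})^i\big|=N\big|\langle(\FA^N-\FA)\one_{P_i},\Fg\rangle\big|\le E_N\|\Fg\|_2 .
\end{equation}

\section{Deterministic Linear Quadratic Graphon Field Games}

\subsection{Finite Population Problems}
Fix $\alpha,\beta,\eta\in\BR$ and $r,T>0$. An agent with a given initial state, a control $u\in\CU$ and a field $z\in\CU$ has the dynamics and cost
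\begin{equation}\label{eq:agent}
\dot x=\alpha x+\beta u+\eta z,\qquad J(u,z)\triangleq\frac12\|x-z\|_T^2+\frac r2\|u\|_T^2 .
\end{equation}
The finite game consists of $N$ such agents, with states $x^i$ and controls $u^i$, coupled by
\[
z^i_t=(Mx_t)^i=\frac1N\sum_{j=1}^Na_{ij}x_t^j .
\]
Agent $i$ seeks to minimize $J^i(u^i,u^{-i})\triangleq J(u^i,z^i)$.

\subsection{Solutions to the Limit Problems}\label{sec:limit}
In the limit game each $\gamma\in[0,1]$ labels an agent \eqref{eq:agent} with initial state $\Fm(\gamma)$, where $\Fm\in L^2[0,1]$. An \emph{equilibrium} consists of controls $\Fu^\gamma$, the resulting states $\Fx^\gamma$ and fields $\Fz^\gamma$, with $\Fx,\Fz\in L^2([0,T]\times[0,1])$, such that:
\begin{itemize}
\item[\textbf{(C1)}] $\Fu^\gamma$ minimizes $J(\cdot,\Fz^\gamma)$ over $\CU$ for almost every $\gamma$;
\item[\textbf{(C2)}] $\Fz_t=\FA\Fx_t$ for almost every $t$.
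\end{itemize}

\subsubsection*{Best Response}
Set $b\triangleq\beta^2/r$ and define $\pi$, $\ha$ and $k$ by
\begin{equation}\label{eq:pi}
-\dot\pi=2\alpha\pi-b\pi^2+1,\quad\pi_T=0,\qquad \ha\triangleq\alpha-b\pi,\qquad k\triangleq1-\eta\pi .
\end{equation}
In reversed time $\pi$ stays nonnegative and its derivative is at most $2|\alpha|\pi+1$, so it exists on $[0,T]$. The next lemma concerns an agent that plans for a field $\zeta$ but faces a field $z$.

\begin{lemma}[Cost Identity]\label{lem:id}
Let $z,\zeta\in\CU$, and let $s$ solve $-\dot s=\ha s+k\zeta$, $s_T=0$. Let $x,u$ be the trajectories of \eqref{eq:agent} under the law $u=-\frac\beta r p$, where $p\triangleq\pi x-s$. Then for all $v,w\in\CU$,
\begin{equation}\label{eq:id}
J(u,z)-J(u+v,z+w)=\langle k(z-\zeta),y\rangle_T+\langle q,w\rangle_T-\frac12\|y-w\|_T^2-\frac r2\|v\|_T^2,
\end{equation}
where $q\triangleq x-z-\eta p$ and $y$ solves $\dot y=\alpha y+\beta v+\eta w$, $y_0=0$.
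\end{lemma}

\begin{proof}
The perturbed state is $x+y$. Expanding the squares shows that the left side of \eqref{eq:id} equals
\begin{equation}\label{eq:expand}
-\langle x-z,y\rangle_T-r\langle u,v\rangle_T+\langle x-z,w\rangle_T-\frac12\|y-w\|_T^2-\frac r2\|v\|_T^2 .
\end{equation}
Differentiating $p$ gives
\begin{align*}
\dot p&=(-2\alpha\pi+b\pi^2-1)x+\pi(\alpha x-bp+\eta z)+(\alpha-b\pi)s+k\zeta\\
&=-\alpha p-(x-z)-k(z-\zeta).
\end{align*}
Since $p_T=0$, $y_0=0$ and $\beta p=-ru$, it follows that
\[
0=\int_0^T\frac{d}{dt}(py)\,dt=-\langle x-z,y\rangle_T-r\langle u,v\rangle_T-\langle k(z-\zeta),y\rangle_T+\langle\eta p,w\rangle_T .
\]
Subtract this from \eqref{eq:expand}.
\end{proof}

Taking $\zeta=z$ and $w=0$ shows that $u=-\frac\beta r(\pi x-s)$ is the unique minimizer of $J(\cdot,z)$.

\subsubsection*{Consistency Condition}

\begin{assumption}\label{ass:rank}
The graphon has finite rank: $\FA=\sum_{\ell=1}^d\lambda_\ell\langle\Ff_\ell,\cdot\rangle\Ff_\ell$, with $\lambda_\ell\ne0$ and $\Ff_1,\dots,\Ff_d$ orthonormal.
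\end{assumption}

\begin{assumption}\label{ass:riccati}
For each $\ell\in\{1,\dots,d\}$ the following equation has a solution on $[0,T]$:
\begin{equation}\label{eq:Pi}
-\dot\Pi^\ell=(2\ha+\eta\lambda_\ell)\Pi^\ell+b\lambda_\ell(\Pi^\ell)^2+k,\qquad\Pi^\ell_T=0 .
\end{equation}
\end{assumption}

By (C2), an equilibrium field has the form $\Fz_t=\sum_\ell z^\ell_t\Ff_\ell$ with $z^\ell\in\CU$. For any field of this form, the best responses have the offset $\Fs_t=\sum_\ell s_t^\ell\Ff_\ell$, where
\begin{equation}\label{eq:back}
-\dot s^\ell=\ha s^\ell+kz^\ell,\qquad s^\ell_T=0,
\end{equation}
and their states solve $\dot\Fx=\ha\Fx+\eta\Fz+b\Fs$, $\Fx_0=\Fm$. Condition (C2) reads $z^\ell=\lambda_\ell\langle\Fx,\Ff_\ell\rangle$ for all $\ell$. By uniqueness for linear equations, this is equivalent to
\begin{equation}\label{eq:forw}
\dot z^\ell=\ha z^\ell+\lambda_\ell(\eta z^\ell+bs^\ell),\qquad z_0^\ell=\lambda_\ell\langle\Fm,\Ff_\ell\rangle .
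\end{equation}
Put $\rho\triangleq s^\ell-\Pi^\ell z^\ell$. Given \eqref{eq:forw} and \eqref{eq:Pi}, equation \eqref{eq:back} becomes $-\dot\rho=(\ha+b\lambda_\ell\Pi^\ell)\rho$, $\rho_T=0$, which holds exactly when $\rho=0$. This proves the following result, which is \cite[Theorem 1]{GFC}.

\begin{theorem}[Limit Equilibrium]\label{thm:limit}
Under Assumptions \ref{ass:rank} and \ref{ass:riccati}, for every $\Fm\in L^2[0,1]$ the limit game has a unique equilibrium, up to null sets. It is given by
\[
\Fu^\gamma=-\frac\beta r(\pi\Fx^\gamma-\Fs^\gamma),\qquad \Fz_t=\sum_{\ell=1}^dz_t^\ell\Ff_\ell,\qquad\Fs_t=\sum_{\ell=1}^d\Pi_t^\ell z_t^\ell\Ff_\ell,
\]
where $\dot z^\ell=(\ha+\eta\lambda_\ell+b\lambda_\ell\Pi^\ell)z^\ell$ and $z_0^\ell=\lambda_\ell\langle\Fm,\Ff_\ell\rangle$.
\end{theorem}

Summing \eqref{eq:forw} and \eqref{eq:back} against the $\Ff_\ell$ gives
\begin{equation}\label{eq:fb}
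\dot\Fz=\ha\Fz+\FA(\eta\Fz+b\Fs),\quad\Fz_0=\FA\Fm,\qquad-\dot\Fs=\ha\Fs+k\Fz,\quad\Fs_T=0 .
\end{equation}
Moreover $|z_t^\ell|\le C\|\Fm\|_2$, and $|\Ff_\ell|=|\FA\Ff_\ell|/|\lambda_\ell|\le c/|\lambda_\ell|$ almost everywhere. Hence for all $N$, $i$ and $t$,
\begin{equation}\label{eq:bounded}
|\bar\Fz_t^i|+|\bar\Fs_t^i|\le C\|\Fm\|_2 .
\end{equation}

\subsection{$\varepsilon$-Nash Property for Finite Problems}

\begin{strategy}\label{str}
Given $m\in\BR^N$, let $\Fm\triangleq\sum_im^i\one_{P_i}$, and let $\Fs$ be the corresponding offset in Theorem~\ref{thm:limit}. Agent $i$ uses the law
\[
u_t^{oi}=-\frac\beta r\big(\pi_tx_t^{oi}-\bar\Fs_t^i\big).
\]
For deterministic initial conditions, take $m=x_0$.
\end{strategy}

We write $x^o$, $z^o=Mx^o$ and $u^o$ for the trajectories when all agents follow this strategy.

\begin{remark}\label{rem:misprint}
This is Strategy 1 of \cite{GFC}, with two misprints corrected. The factor $\lambda_0$ in its initial condition should be $\lambda_\ell$. Also, the term $\eta\lambda_\ell$ of \eqref{eq:Pi} has the correct sign in Assumption 3 of \cite{GFC}, but the opposite sign in Theorem 1 and Strategy 2 there.
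\end{remark}

To define the cost $J^i(u^i,u^{-oi})$ of a deviation by agent $i$, one must say what the other agents keep fixed. We cover three conventions:
\begin{itemize}
\item[\textbf{(D1)}] they keep their feedback laws;
\item[\textbf{(D2)}] they keep their control trajectories $u^{oj}$;
\item[\textbf{(D3)}] they keep their state trajectories $x^{oj}$.
\end{itemize}
The first two are the usual closed-loop and open-loop notions. The third is the one used in effect in \cite{GFC}, in the step $I_2'=I_2$ of the proofs. All three agree when $\eta=0$. Set
\[
\chi\triangleq0\quad\text{if $\eta=0$ or (D3) is used},\qquad\chi\triangleq1\quad\text{otherwise}.
\]

\begin{definition}
The gain of agent $i$ is
\[
G^i\triangleq J^i(u^{oi},u^{-oi})-\inf_{u^i\in\CU}J^i(u^i,u^{-oi}).
\]
The strategies form an $\varepsilon$-Nash equilibrium if $G^i\le\varepsilon$ for every $i$.
\end{definition}

\begin{assumption}\label{ass:weights}
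For all $N$, $i$ and $j$, we have $a_{ii}=0$ and $|a_{ij}|\le c$.
\end{assumption}

Assumptions \ref{ass:rank}--\ref{ass:weights} are Assumptions 2--4 of \cite{GFC}. Assumption 5 there is $E_N\to0$. Assumption 1 there requires that $\FA^N\to\FA$ in operator norm and that the step functions of the initial states converge in $L^2[0,1]$. From it we need only that the norms of these step functions stay bounded.

\begin{theorem}[Appendix \ref{app:proof}]\label{thm:det}
Under Assumptions \ref{ass:rank}--\ref{ass:weights} and any of \textup{(D1)--(D3)}, Strategy~\ref{str} with $m=x_0$ satisfies, for all $N$ and $i$,
\begin{equation}\label{eq:det}
G^i\le C\Big(\|\Fm\|_2^2E_N^2+\chi\,\frac{\|\Fm\|_2^2+|x_0^i|^2}{N^2}\Big).
\end{equation}
Consequently, if $\|\Fm\|_2$ is bounded in $N$, then $\max_iG^i=O(E_N^2+\chi/N)$. If in addition $E_N\to0$, then for every $\varepsilon>0$ the strategies form an $\varepsilon$-Nash equilibrium for all sufficiently large $N$.
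\end{theorem}

For $\chi=0$ this implies the rate $\max\{O(E_N),O(E_N^2)\}$ of \cite[Theorem 2]{GFC}, which is the same as $O(E_N)$ because $E_N\le2c$. Section~\ref{sec:examples} examines that rate for $\chi=1$.

\section{Random Initial Conditions}

Now let $x_0$ be random, and use Strategy~\ref{str} with $m=\BE x_0$. When all the means equal $\mu$, this is Strategy 2 of \cite{GFC}.

We define $G^i$ as before for each realization of $x_0$. It is a supremum of continuous functions of $x_0$, hence measurable. Every random control $u^i$ with paths in $\CU$, even one that depends on all the initial states, satisfies
\[
\BE J^i(u^{oi},u^{-oi})-\BE J^i(u^i,u^{-oi})\le\BE G^i .
\]
Thus $\max_i\BE G^i\le\varepsilon$ implies the $\varepsilon$-Nash property for the expected costs.

\begin{theorem}[Appendix \ref{app:proof}]\label{thm:rand}
Let $x_0^1,\dots,x_0^N$ be uncorrelated, with means $m^1,\dots,m^N$ and variances at most $\sigma^2$. Under Assumptions \ref{ass:rank}--\ref{ass:weights} and any of \textup{(D1)--(D3)}, Strategy~\ref{str} satisfies, for all $N$ and $i$,
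\begin{equation}\label{eq:rand}
\BE G^i\le C\Big(\|\Fm\|_2^2E_N^2+\frac{\sigma^2}N+\chi\,\frac{\|\Fm\|_2^2+|m^i|^2}{N^2}\Big).
\end{equation}
In particular, for independent $\mathrm N(\mu,\sigma^2)$ initial states, $\max_i\BE G^i=O(E_N^2+1/N)$. If in addition $E_N\to0$, then for every $\varepsilon>0$ the strategies form an $\varepsilon$-Nash equilibrium for the expected costs for all sufficiently large $N$.
\end{theorem}

This contains \cite[Theorem 3]{GFC}, where the rate is $\max\{O(1/\sqrt N),O(E_N),O(E_N^2)\}$.

\section{Examples}\label{sec:examples}

The results of this section are not used in the proofs of Theorems \ref{thm:limit}--\ref{thm:rand}.

\subsection{Graphons with a Nonzero Diagonal}
A graph without loops cannot reproduce the diagonal of a graphon. This bounds $E_N$ from below.

\begin{proposition}[Appendix \ref{app:diag}]\label{prop:diag}
Under Assumptions \ref{ass:rank} and \ref{ass:weights}, if $\Fh\triangleq\sum_\ell\lambda_\ell\Ff_\ell^2$ is not zero almost everywhere, then $1/N=O(E_N^2)$.
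\end{proposition}

For such graphons the rates in Theorems \ref{thm:det} and \ref{thm:rand} become $O(E_N^2)$ under all three conventions. Since $\int_0^1\Fh=\sum_\ell\lambda_\ell$, the hypothesis holds whenever $\FA$ has nonzero trace, as it does in both numerical examples of \cite{GFC}.

\subsection{Example on Bipartite Graphs}
Take $\alpha=0$, $\beta=\eta=r=1$ and $T=1/2$. Let $\FA(\gamma,\vartheta)$ be $1$ if $\gamma$ and $\vartheta$ lie on opposite sides of $1/2$, and $0$ otherwise. Let $a_{ii}=0$, and for $i\ne j$ let $a_{ij}$ be the average of $\FA$ over $P_i\times P_j$. For even $N$ this is the balanced complete bipartite graph. Let $x_0=\xi_N(e_1-e_2)$, where $0<\xi_N=o(\sqrt N)$; for instance, $\xi_N=1$.

\begin{proposition}[Appendix \ref{app:ex}]\label{prop:ex}
In this example Assumptions \ref{ass:rank}--\ref{ass:weights} hold, and $E_N$, $\|\FA-\FA^N\|_{\mathrm{op}}$ and $\|\Fm\|_2$ tend to zero. There is a constant $\kappa>0$ such that, under \textup{(D1)} or \textup{(D2)} and for all even $N\ge4$,
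\[
E_N=0\qquad\text{and}\qquad G^1\ge\kappa\,\frac{|x_0^1|^2}{N^2}.
\]
\end{proposition}

All the hypotheses of \cite[Theorem 2]{GFC} therefore hold, but $G^1$ is not $O(E_N)$. The lower bound agrees with \eqref{eq:det} up to a constant factor.

\section{Conclusions}
Identity \eqref{eq:id} gives both the best response in the limit game and the $\varepsilon$-Nash bound in the finite game. It shows that an agent can profit from two effects: the error in the predicted field, and its own influence on that field through its neighbours. Each enters the bound squared. We have not treated noise in the dynamics, sparse graphs, or graphons of infinite rank.

\appendix
\section{Appendix}

\subsection{Proof of Theorems \ref{thm:det} and \ref{thm:rand}}\label{app:proof}
It suffices to prove \eqref{eq:rand}. The case $\sigma=0$ is \eqref{eq:det}, and the remaining assertions follow from $|m^i|^2\le N\|\Fm\|_2^2$.

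\subsubsection*{1) Estimate for the field error}
Put $\Delta\triangleq z^o-\bar\Fz$ and $\Fg\triangleq\eta\Fz+b\Fs$. The closed-loop system is
\begin{equation}\label{eq:closed}
\dot x^o=\ha x^o+\eta z^o+b\bar\Fs=\ha x^o+\eta\Delta+\bar\Fg .
\end{equation}
Multiply by $M$ and subtract the cell averages of the forward equation in \eqref{eq:fb}. Since $\bar\Fm=m$, we obtain
\[
\dot\Delta=(\ha I+\eta M)\Delta+(M\bar\Fg-\overline{\FA\Fg}),\qquad\Delta_0=M(x_0-m)+(M\bar\Fm-\overline{\FA\Fm}).
\]
Give random vectors the norm $\|X\|_*\triangleq\max_j(\BE|X^j|^2)^{1/2}$. The entries of $M$ have modulus at most $c/N$, so $\|MX\|_*\le c\|X\|_*$ by the triangle inequality. The initial states are uncorrelated, so $\|M(x_0-m)\|_*\le c\sigma/\sqrt N$. Also $\|\Fg_t\|_2\le C\|\Fm\|_2$ by Theorem~\ref{thm:limit}. Hence \eqref{eq:gronwall} and \eqref{eq:commute} give
\begin{equation}\label{eq:Delta}
\sup_t\|\Delta_t\|_*\le C\big(\|\Fm\|_2E_N+\sigma/\sqrt N\big).
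\end{equation}

\subsubsection*{2) Estimate for a deviation}
Fix a realization of $x_0$, and let agent $i$ use the control $u^{oi}+v$ with $v\in\CU$ arbitrary. Let $Y$ be the resulting change in the state vector. The state and field of agent $i$ change by $y\triangleq Y^i$ and $w\triangleq(MY)^i$, and $\dot y=\alpha y+\beta v+\eta w$, $y_0=0$. We claim that
\begin{equation}\label{eq:dev}
\|y\|_T\le C\|v\|_T,\qquad\|w\|_T\le\frac{C\chi}N\|v\|_T .
\end{equation}
If $\chi=0$, then $Y^j=0$ for $j\ne i$. Thus $w=0$ because $a_{ii}=0$, and \eqref{eq:gronwall} bounds $y$. If $\chi=1$, then
\begin{equation}\label{eq:Y}
\dot Y=(D+\eta M)Y+\beta ve_i,\qquad Y_0=0,
\end{equation}
where $D$ is diagonal, its $i$th entry is $\alpha$, and its other diagonal entries are $\ha$ under (D1) and $\alpha$ under (D2). The operator norm of $M$ on $\ell^1$ is at most $c$, so \eqref{eq:gronwall} gives $\sum_j|Y_t^j|\le C\|v\|_T$. The claim follows since $|w_t|\le\frac cN\sum_j|Y_t^j|$.

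\subsubsection*{3) Estimate for the gain}
Averaging the backward equation in \eqref{eq:fb} over $P_i$ shows that Lemma~\ref{lem:id} applies to agent $i$ with $z=z^{oi}$, $\zeta=\bar\Fz^i$ and $s=\bar\Fs^i$. By \eqref{eq:id} and \eqref{eq:dev}, the deviation lowers the cost by at most
\[
L\|v\|_T-\frac r2\|v\|_T^2\le\frac{L^2}{2r},\qquad\text{where } L\triangleq C\Big(\|\Delta^i\|_T+\frac\chi N\|q\|_T\Big).
\]
Here $q=kx^{oi}-\bar\Fz^i-\Delta^i+\eta\bar\Fs^i$, so $L$ does not depend on $v$. Apply \eqref{eq:gronwall} to row $i$ of \eqref{eq:closed} and use \eqref{eq:bounded}. This bounds $\|x^{oi}\|_T$, and hence $\|q\|_T$, by $C(|x_0^i|+\|\Fm\|_2+\|\Delta^i\|_T)$. Therefore
\[
G^i\le C\Big(\|\Delta^i\|_T^2+\chi\,\frac{\|\Fm\|_2^2+|x_0^i|^2}{N^2}\Big).
\]
Take expectations, and use \eqref{eq:Delta} and $\BE|x_0^i|^2\le|m^i|^2+\sigma^2$, to obtain \eqref{eq:rand}. \qed

\subsection{Proof of Proposition \ref{prop:diag}}\label{app:diag}
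Let $\Fh^N$ be the step function equal to $\sum_\ell\lambda_\ell(\bar\Ff_\ell^i)^2$ on $P_i$. Since $a_{ii}=0$, this value is
\[
N^2\langle\one_{P_i},\FA\one_{P_i}\rangle=N^2\langle\one_{P_i},(\FA-\FA^N)\one_{P_i}\rangle,
\]
and its modulus is at most $\sqrt NE_N$ by the Cauchy--Schwarz inequality. The step functions formed from the cell averages of $\Ff_\ell$ converge to $\Ff_\ell$ in $L^2[0,1]$, so $\Fh^N\to\Fh$ in $L^1[0,1]$. Hence $\liminf_N\sqrt NE_N\ge\int_0^1|\Fh|>0$. \qed

\subsection{Proof of Proposition \ref{prop:ex}}\label{app:ex}

\subsubsection*{1) The assumptions}
The graphon has rank two, with eigenvalues $\pm1/2$, and Assumption~\ref{ass:weights} holds with $c=1$. We have $\pi_t=\tanh(T-t)\in[0,1/2]$, $\ha=-\pi$ and $k=1-\pi\in[1/2,1]$. The right side of \eqref{eq:Pi} is positive at $\Pi^\ell=0$ and at most $2$ for $\Pi^\ell\in[0,1]$. In reversed time the solution therefore stays in $[0,1]$ for a duration $1/2$, which gives Assumption~\ref{ass:riccati}.

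For even $N$ we have $\FA^N=\FA$ almost everywhere, so $E_N=0$. For odd $N$, the difference $\FA-\FA^N$ is bounded by $1$ and supported on the middle row and column of cells, so its operator norm is at most $\sqrt{2/N}$. Each function $N(\FA-\FA^N)\one_{P_i}$ is bounded by $1$ and supported on the middle cell, so $E_N\le1/\sqrt N$. Finally $\|\Fm\|_2^2=2\xi_N^2/N\to0$.

\subsubsection*{2) The lower bound}
Let $N\ge4$ be even. Agents $1$ and $2$ have the same neighbours, so $Mx_0=0$ and $\FA\Fm=0$. It follows that
\[
\Fz=\Fs=0,\qquad x_t^o=\exp\Big(-\int_0^t\pi_\tau\,d\tau\Big)x_0,\qquad z^o=0 .
\]
Thus Lemma~\ref{lem:id} applies to agent $1$ with $z=\zeta=0$ and $q=kx^{o1}\ge\xi_N/4$.

Let agent $1$ deviate by a constant $v\equiv\theta>0$. In \eqref{eq:Y} the off-diagonal coefficients and the input are nonnegative, so $Y\ge0$ entrywise. Hence $\dot Y^1\ge\theta$ and $Y_t^1\ge\theta t$. For $j>N/2$ we then have $\dot Y^j\ge-\frac12Y^j+\theta t/N$, which gives $Y_t^j\ge\theta t^2/(4N)$ on $[0,1/2]$. Consequently
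\[
w_t=\frac1N\sum_{j>N/2}Y_t^j\ge\frac{\theta t^2}{8N}.
\]
By \eqref{eq:id} and \eqref{eq:dev},
\[
G^1\ge\langle q,w\rangle_T-C\theta^2\ge\frac{\xi_N\theta}{768N}-C\theta^2 .
\]
Choosing $\theta=\xi_N/(1536\,CN)$ gives $G^1\ge\kappa\xi_N^2/N^2$ with $\kappa=1/(1536^2C)$. \qed

\end{document}
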